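\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\intercal}

\title{A Short Proof of the Accuracy Bounds for Gradient Approximations\\ in Derivative-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berahas, Cao, Choromanski and Scheinberg found sample sizes and sampling radii for which finite differences, linear interpolation, Gaussian smoothing and smoothing on a sphere recover a gradient from noisy function values to a prescribed relative accuracy. We give a short, elementary and self-contained proof of these results, with constants at least as good. A single argument covers the four randomized estimators. Their bias is bounded by reflecting the sample direction, and their fluctuation by a scalar second moment and, on the sphere, by one convexity inequality. No smoothed function, covariance matrix or matrix concentration inequality is needed.
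\end{abstract}

\section{Introduction}

Suppose that a smooth function $\phi:\R^n\to\R$ is to be minimized, and that only the values $f(x)=\phi(x)+\epsilon(x)$ can be observed, where $\epsilon$ is bounded noise. Given a point $x$ and a radius $\sigma>0$, one forms the forward or the central quotient
\begin{equation}\label{eq:D}
D(u)=\frac{f(x+\sigma u)-f(x)}{\sigma}
\qquad\text{or}\qquad
D(u)=\frac{f(x+\sigma u)-f(x-\sigma u)}{2\sigma}
\end{equation}
along directions $u_1,\dots,u_N$, and combines these numbers into an estimate $g(x)$ of $\nabla\phi(x)$. Berahas, Cao, Choromanski and Scheinberg \cite{BCCS} bounded the error of the standard estimates of this kind, and deduced conditions under which it is small relative to $\|\nabla\phi(x)\|$. Our aim is a simpler proof of their results.

Most of the work in \cite{BCCS} concerns random directions. There, the mean of $g(x)$ is identified with the gradient of a convolution of $f$, by the formulas of \cite{NS} and \cite{FKM}, and four bias bounds are derived from this. Four covariance matrices are then bounded using matrix moment identities. Tail bounds follow from the multivariate Chebyshev inequality and from the matrix Bernstein inequality \cite{Tropp}, which rests on Lieb's concavity theorem. Finally, the parameters are tuned for each estimator. Later studies refine the bias and second moment bounds \cite{BCS,FPBS,FW}. The closest is the survey \cite[Section 4.4]{BCS}, which sharpens the bias bounds of \cite{BCCS}, again through the smoothed function.

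We keep the division of the error into bias and fluctuation, but change the treatment of both parts.
\begin{itemize}
\item \emph{Bias.} We pair the direction $u$ with its mirror image in a hyperplane and integrate along the segment between them. This one computation gives all four bias bounds. It needs neither the convolution nor the formulas for its gradient.
\item \emph{Fluctuation.} We estimate only the length of one summand. The exponential tail on the sphere then follows from the fact that a convex function lies below its chord.
\item \emph{Parameters.} When measured by the root mean square step length, the radii of \cite{BCCS} follow one formula. One substitution therefore verifies all four sets of conditions.
\end{itemize}
Beyond calculus, we use only the inequalities of Cauchy--Schwarz, Minkowski, Jensen and Markov, and the moments of a $\chi^2$ variable.

The ingredients have precedents. The reflection is an exchangeable pair in the sense of Stein's method, and the identity it produces is a form of zero biasing \cite{GR}. Scalar second moment bounds for these estimators appear in \cite{DJWW,NS}. The exponential bound in Lemma~\ref{lem:tail}, which we prove in full, is due to Pinelis and Sakhanenko \cite{PS}. We take the potential $\cosh\|\cdot\|$ from \cite[Section 3]{Pinelis}, and use a chord in place of the differential inequality there; see \cite{KS} for related dimension-free arguments. What we offer is the resulting proof. The small gains in the bounds are by-products, for which we claim no priority.

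\paragraph{Organization}
The assumptions and results are stated below. Section~\ref{sec:main} contains the proofs and a comparison with the statements of \cite{BCCS}. Section~\ref{sec:final} concludes.

\subsection{Assumptions}

The following two assumptions are in force throughout. All norms are Euclidean or spectral.

\begin{assumption}[Bounded noise]
The function $\epsilon$ is measurable and $|\epsilon|\le\epsilon_f$ on $\R^n$.
\end{assumption}

\begin{assumption}[Smoothness]
When forward quotients are used, $\phi$ has an $L$-Lipschitz gradient. When central quotients are used, $\phi$ has an $M$-Lipschitz Hessian.
\end{assumption}

\subsection{Summary of Results}

For $\theta\in(0,1)$, the accuracy sought in \cite{BCCS} is the \emph{norm condition}
\begin{equation}\label{eq:norm}
\|g(x)-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|.
\end{equation}
Theorems~\ref{thm:det} and~\ref{thm:rand} bound the left-hand side for every $n$, $x$ and $\sigma$. Table~\ref{tab} lists the resulting sufficient conditions for \eqref{eq:norm}. Proposition~\ref{prop:lower} recovers the accompanying lower bound of \cite{BCCS} on the number of Gaussian directions.

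\begin{table}[ht]
\centering
\caption{Sufficient conditions for \eqref{eq:norm} when $L,M,\epsilon_f>0$. In the starred rows $n\ge2$, $\kappa=\sqrt n/(\sqrt n-1)$, any larger $N$ is allowed, and \eqref{eq:norm} holds with probability at least $1-\delta$.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.45}
\small
\begin{tabular}{lccc}
\toprule
Method & $N$ & $\sigma$ & $\theta\|\nabla\phi(x)\|$ at least\\
\midrule
Forward differences & $n$ & $2\sqrt{\epsilon_f/L}$ & $2\sqrt{nL\epsilon_f}$\\
Central differences & $n$ & $(3\epsilon_f/M)^{1/3}$ & $\frac12\sqrt n\,(9M\epsilon_f^2)^{1/3}$\\
Linear interpolation & $n$ & $2\sqrt{\epsilon_f/L}$ & $2\|Q^{-1}\|\sqrt{nL\epsilon_f}$\\
Gaussian, forward$^*$ & $\frac{9\kappa^2n}{\delta\theta^2}$ & $\sqrt{\epsilon_f/L}$ & $\frac{15}4n\sqrt{L\epsilon_f}$\\
Gaussian, central$^*$ & $\frac{9\kappa^2n}{\delta\theta^2}$ & $(\epsilon_f/(\sqrt nM))^{1/3}$ & $\frac{15}4(n^{7/2}M\epsilon_f^2)^{1/3}$\\
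Sphere, forward$^*$ & $\frac{6\kappa^2n}{\theta^2}\log\frac2\delta$ & $\sqrt{n\epsilon_f/L}$ & $\frac{15}4n\sqrt{L\epsilon_f}$\\
Sphere, central$^*$ & $\frac{6\kappa^2n}{\theta^2}\log\frac2\delta$ & $(n\epsilon_f/M)^{1/3}$ & $\frac{15}4(n^{7/2}M\epsilon_f^2)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Gradient Approximations and Their Errors}\label{sec:main}

Fix $x$, and write $a=\nabla\phi(x)$ and $g=g(x)$. The two quotients in \eqref{eq:D} enter the analysis only through their order $p$, their truncation level $h$ and their noise level $\eta$:
\[
(p,h,\eta)=\Big(1,\ \frac{L\sigma}2,\ \frac{2\epsilon_f}\sigma\Big)\ \text{ (forward)},
\qquad
(p,h,\eta)=\Big(2,\ \frac{M\sigma^2}6,\ \frac{\epsilon_f}\sigma\Big)\ \text{ (central)}.
\]
Let $\xi(u)$ be the quotient \eqref{eq:D} with $\epsilon$ in place of $f$, and define the smooth remainder $\psi$ by
\begin{equation}\label{eq:split}
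D(u)=a^\T u+\psi(u)+\xi(u).
\end{equation}

\begin{lemma}\label{lem:taylor}
For all $u\in\R^n$,
\[
\|\nabla\psi(u)\|\le(p+1)h\|u\|^p
\qquad\text{and}\qquad
|D(u)-a^\T u|\le h\|u\|^{p+1}+\eta .
\]
\end{lemma}

\begin{proof}
In the forward case, $\nabla\psi(u)=\nabla\phi(x+\sigma u)-a$ has norm at most $L\sigma\|u\|$. In the central case,
\[
\nabla\psi(u)=\frac{\nabla\phi(x+\sigma u)+\nabla\phi(x-\sigma u)}2-a
=\frac\sigma2\int_0^1\big[\nabla^2\phi(x+s\sigma u)-\nabla^2\phi(x-s\sigma u)\big]u\,ds
\]
has norm at most $M\sigma^2\|u\|^2/2$. Since $\psi(0)=0$, integrating from $0$ to $u$ gives $|\psi(u)|\le h\|u\|^{p+1}$. Finally, $|\xi|\le\eta$.
\end{proof}

\subsection{Gradient Estimation via Finite Differences and Interpolation}

Let $Q\in\R^{n\times n}$ be nonsingular, with rows $u_i^\T$ of norm at most one, and define $g$ by $u_i^\T g=D(u_i)$ for $i=1,\dots,n$. Finite differences are the case $Q=I$. Here the argument of \cite{BCCS} is already short, and we follow it.

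\begin{theorem}\label{thm:det}
This estimate satisfies $\|g-a\|\le\|Q^{-1}\|\sqrt n\,(h+\eta)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:taylor}, each entry of $Q(g-a)$ has absolute value at most $h+\eta$.
\end{proof}

At the radii in the first three rows of Table~\ref{tab}, $h+\eta$ equals $2\sqrt{L\epsilon_f}$ (forward) or $\frac12(9M\epsilon_f^2)^{1/3}$ (central). This proves those rows.

\subsection{Gradient Estimation via Random Directions}

Let $u$ be either standard Gaussian or uniform on the unit sphere. Put $R=(\E\|u\|^2)^{1/2}$ and $c=n/R^2$, so that $(R,c)=(\sqrt n,1)$ or $(1,n)$, respectively. The smoothing estimate $g$ is the average of $N$ independent copies of
\[
X=c\,D(u)\,u .
\]
For a unit vector $w$ and $t=w^\T u$, orthogonal invariance gives
\begin{equation}\label{eq:iso}
\E t=0,\qquad \E[ct\,u]=w,\qquad \E[ct^2]=1 .
\end{equation}
In the Gaussian case we also have
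\begin{equation}\label{eq:gauss}
\E t^4=3,\qquad \E[t^2\|u\|^2]=n+2,\qquad m:=\E\|u\|^{2p+4}=n(n+2)\cdots(n+2p+2).
\end{equation}
We first bound the bias.

\begin{lemma}\label{lem:bias}
For both distributions and both quotients,
\[
\|\E X-a\|\le\Delta:=(p+1)hR^p+\sqrt c\,\epsilon_f/\sigma .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $w$ and let $t=w^\T u$. By \eqref{eq:split} and \eqref{eq:iso},
\[
w^\T(\E X-a)=\E[ct\,\psi(u)]+\E[ct\,\xi(u)].
\]
Up to an additive constant, which is immaterial because $\E t=0$, the function $\xi$ is bounded in absolute value by $\epsilon_f/\sigma$. So the second term is at most $c\,\E|t|\,\epsilon_f/\sigma\le\sqrt c\,\epsilon_f/\sigma$.

The mirror image $u'=u-2tw$ has the same distribution as $u$, and $w^\T u'=-t$. Let $z=u-(1-s)tw$, where $s$ is uniform on $[-1,1]$ and independent of $u$. Thus $z$ is a uniform point of the segment from $u'$ to $u$. By the fundamental theorem of calculus, Lemma~\ref{lem:taylor}, and Jensen's inequality for the probability weight $ct^2$,
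\begin{align*}
\E[ct\,\psi(u)]&=\tfrac12\E\big[ct\,(\psi(u)-\psi(u'))\big]=\E\big[ct^2\,w^\T\nabla\psi(z)\big]\\
&\le(p+1)h\,\E\big[ct^2\|z\|^p\big]\le(p+1)h\,\big(\E[ct^2\|z\|^2]\big)^{p/2}.
\end{align*}
Now $\|z\|^2=\|u\|^2-(1-s^2)t^2$. Hence the last expectation is at most $1=R^2$ on the sphere, and equals $n+2-\frac23\cdot3=R^2$ in the Gaussian case. Taking the supremum over $w$ completes the proof.
\end{proof}

The next lemma controls the fluctuation of an average.

\begin{lemma}\label{lem:tail}
Let $Y_1,\dots,Y_N$ be independent mean-zero vectors with $\E\|Y_i\|^2\le\nu^2$, let $S$ be their sum, and let $r>0$. Then $\P(\|S\|>Nr)\le\nu^2/(Nr^2)$. If in addition $\|Y_i\|\le b$ for all $i$, where $b>0$, then
\[
\P(\|S\|>Nr)\le2\exp\Big(-\frac{Nr^2}{2\nu^2+2br/3}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\nu>0$. The first bound is Markov's inequality, since $\E\|S\|^2=\sum_i\E\|Y_i\|^2$.

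For the second, take vectors $v,y$ of lengths $\alpha,\beta$. Write $v=\alpha w$ with $\|w\|=1$, and $w^\T y=\gamma\beta$ with $|\gamma|\le1$. The expression
\[
\cosh\|v+y\|=\sum_{k\ge0}\frac{(\alpha^2+\beta^2+2\alpha\beta\gamma)^k}{(2k)!}
\]
is convex in $\gamma\in[-1,1]$ and equals $\cosh(\alpha\pm\beta)$ at $\gamma=\pm1$. It lies below its chord, so
\[
\cosh\|v+y\|\le\cosh\alpha\cosh\beta+\gamma\sinh\alpha\sinh\beta
\le(e^\beta-\beta)\cosh\alpha+(w^\T y)\sinh\alpha .
\]
The second step is the inequality $\gamma\sinh\alpha\le\cosh\alpha$ multiplied by $\sinh\beta-\beta\ge0$.

Let $\lambda=r/(\nu^2+br/3)$, so that $1-\lambda b/3=\lambda\nu^2/r>0$. Apply the last display to $v=\lambda(Y_1+\dots+Y_{i-1})$ and $y=\lambda Y_i$ for $i=1,\dots,N$. By independence its final term has mean zero. Using $k!\ge2\cdot3^{k-2}$ for $k\ge2$ in the exponential series, we obtain
\[
\E\cosh(\lambda\|S\|)\le\prod_{i=1}^N\E\big[e^{\lambda\|Y_i\|}-\lambda\|Y_i\|\big]
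\le\Big(1+\frac{\lambda^2\nu^2}{2(1-\lambda b/3)}\Big)^N\le e^{N\lambda r/2}.
\]
Since $\cosh(N\lambda r)\ge e^{N\lambda r}/2$, Markov's inequality gives $\P(\|S\|>Nr)\le2e^{-N\lambda r/2}$, as claimed.
\end{proof}

Together the two lemmas give the main error bound.

\begin{theorem}\label{thm:rand}
Let $r>0$ and $\delta\in(0,1)$. Then $\|g-a\|\le\Delta+r$ with probability at least $1-\delta$ in each of the following cases.
\begin{enumerate}
\item[(i)] The directions are Gaussian and
\[
N\ge\frac{\nu^2}{\delta r^2},\qquad\text{where }\nu=\sqrt{n+2}\,\|a\|+\sqrt m\,h+\sqrt n\,\eta .
\]
\item[(ii)] The directions are uniform on the sphere and
\[
N\ge\Big(\frac{2\nu^2}{r^2}+\frac{4B}{3r}\Big)\log\frac2\delta,
\qquad\text{where }\nu=\sqrt n\,\|a\|+nh+n\eta,\quad B=n(\|a\|+h+\eta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:taylor}, $\|X\|\le c\,(|a^\T u|+h\|u\|^{p+1}+\eta)\|u\|$. Minkowski's inequality, with \eqref{eq:iso} and \eqref{eq:gauss}, gives $\E\|X-\E X\|^2\le\E\|X\|^2\le\nu^2$ in both cases. On the sphere we also have $\|X\|\le B$, and so $\|X-\E X\|\le2B$. By Lemma~\ref{lem:tail}, $\|g-\E X\|\le r$ with probability at least $1-\delta$. Now add the bound of Lemma~\ref{lem:bias}.
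\end{proof}

It remains to choose the parameters. Assume $L,M,\epsilon_f>0$, write $L_1=L$ and $L_2=M$, and set
\[
\rho=(n\epsilon_f/L_p)^{1/(p+1)},\qquad A=L_p\rho^p=n\epsilon_f/\rho .
\]
In each starred row of Table~\ref{tab}, the radius satisfies $\sigma R=\rho$ and the last entry is $\frac{15}4\sqrt nA$. The following statement therefore proves all four rows.

\begin{corollary}\label{cor:norm}
Let $n\ge2$, $\kappa=\sqrt n/(\sqrt n-1)$ and $\theta,\delta\in(0,1)$. Suppose that $\rho/p\le\sigma R\le\rho$ and $\theta\|a\|\ge\frac{15}4\sqrt nA$. Then \eqref{eq:norm} holds with probability at least $1-\delta$ whenever
\[
N\ge\frac{9\kappa^2n}{\delta\theta^2}\quad\text{(Gaussian)},
\qquad
N\ge\frac{6\kappa^2n}{\theta^2}\log\frac2\delta\quad\text{(sphere)}.
\]
\end{corollary}

\begin{proof}
The bounds on $\sigma$ give
\[
(p+1)hR^p\le A,\qquad \frac{\epsilon_f}\sigma\le\eta=\frac{2\epsilon_f}{p\sigma}\le\frac{2AR}n .
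\]
Hence $\Delta\le A+2A/\sqrt n\le3A\le\theta\|a\|/\sqrt n$. With $r=\theta\|a\|/\kappa$ we get $\Delta+r\le\theta\|a\|$, so it suffices to check the sample size in Theorem~\ref{thm:rand}. Note that $A\le\frac4{15}\|a\|/\sqrt n$.

In the Gaussian case, $n\ge2$ gives $m\le24n^{p+2}$, and so $\sqrt m\le5nR^p$. Thus
\[
\nu\le2\sqrt n\,\|a\|+\tfrac52nA+nA\le3\sqrt n\,\|a\|,
\]
and $\nu^2/r^2\le9\kappa^2n/\theta^2$.

On the sphere, $h+\eta\le\frac32A\le\frac25\|a\|/\sqrt n$. Thus $\nu\le\frac75\sqrt n\,\|a\|$ and $B\le\frac75n\|a\|$. Since $r\le\|a\|$,
\[
\frac{2\nu^2}{r^2}+\frac{4B}{3r}\le\Big(\frac{98}{25}+\frac{28}{15}\Big)\frac{n\|a\|^2}{r^2}\le\frac{6\kappa^2n}{\theta^2}.\qedhere
\]
\end{proof}

\subsubsection{Lower bound on the sample size}

The lower bound of \cite[Section 2.3.1]{BCCS} is independent of the results above. It is obtained there by expanding $\E\|g-a\|^4$ as a sum over four indices and applying the second moment method. We keep the last step, and replace the expansion by the conditioning familiar from Bartlett's decomposition of a Wishart matrix.

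\begin{proposition}\label{prop:lower}
Let $f(y)=\phi(y)=a^\T y$ with $a\ne0$, and let the directions be Gaussian. If $n\ge15$, $0<\delta<\frac14$ and $N\le(1-2\sqrt\delta)(n+1)/\theta^2$, then \eqref{eq:norm} fails with probability at least $\delta$.
\end{proposition}

\begin{proof}
Rotate and rescale so that $a=e_1$. Then $Ng=\sum_it_iu_i$, where $t_i=e_1^\T u_i$. The first coordinate of this vector is $T=\sum_it_i^2\sim\chi^2_N$. Given the $t_i$, the other coordinates are independent $\mathcal N(0,T)$ variables. Hence
\[
W:=N\|g-a\|^2=\frac{(T-N)^2+TZ}N,\qquad Z\sim\chi^2_{n-1}\text{ independent of }T.
\]
The second, third and fourth central moments of $T$ are $2N$, $8N$ and $12N(N+4)$. So $\E W=n+1$ and, as $n\ge15$,
\[
\E W^2=12+\frac{48}N+(n-1)\Big(4+\frac{16}N\Big)+(n^2-1)\Big(1+\frac2N\Big)\le3n^2+20n+37\le4(n+1)^2 .
\]
The failure event is $\mathcal E=\{W>\theta^2N\}$. By Cauchy--Schwarz,
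\[
2\sqrt\delta\,(n+1)\le\E W-\theta^2N\le\E[W\mathbf 1_{\mathcal E}]\le2(n+1)\sqrt{\P(\mathcal E)}.\qedhere
\]
\end{proof}

\subsection{Comparison of Results}

We check that the statements of \cite{BCCS} follow at full strength.

\paragraph{Error bounds}
Theorem~\ref{thm:det} contains the three theorems of \cite[Sections 2.1 and 2.2]{BCCS}. In our notation, the theorems of \cite[Sections 2.3 and 2.4]{BCCS} assume, for both quotients,
\begin{align*}
N&\ge\frac{3\,(3n\|a\|^2+mh^2+n\eta^2)}{\delta r^2}&&\text{(Gaussian)},\\
N&\ge\Big(\frac{6\,(n\|a\|^2+n^2h^2+n^2\eta^2)}{r^2}+\frac{4B}{3r}\Big)\log\frac{n+1}\delta&&\text{(sphere)}.
\end{align*}
These imply the hypotheses of Theorem~\ref{thm:rand} for every $n\ge1$, because $(x_1+x_2+x_3)^2\le3(x_1^2+x_2^2+x_3^2)$, $n+2\le3n$ and $2\le n+1$. The conclusions there have the form $\|g-a\|\le\Delta'+r$, and $\Delta\le\Delta'$ in each case:
\begin{center}
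\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
& $\Delta$ & $\Delta'$\\
\midrule
Gaussian, forward & $\sqrt nL\sigma+\epsilon_f/\sigma$ & $\sqrt nL\sigma+\sqrt n\,\epsilon_f/\sigma$\\
Gaussian, central & $\frac12nM\sigma^2+\epsilon_f/\sigma$ & $nM\sigma^2+\sqrt n\,\epsilon_f/\sigma$\\
Sphere, forward & $L\sigma+\sqrt n\,\epsilon_f/\sigma$ & $L\sigma+n\epsilon_f/\sigma$\\
Sphere, central & $\frac12M\sigma^2+\sqrt n\,\epsilon_f/\sigma$ & $M\sigma^2+n\epsilon_f/\sigma$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The norm condition}
For random directions, Tables 1 and 2 of \cite{BCCS} and its two forward corollaries take $\sigma R=\rho$. Its two central corollaries take $\sigma R=2^{-1/3}\rho$. Corollary~\ref{cor:norm} allows both choices. The gradient thresholds there are $\theta\|a\|\ge C\sqrt nA$ with $C\in\{6/\sqrt[3]4,\ 4,\ 6,\ 18/\sqrt[3]4,\ 12\}$, and each of these exceeds $15/4$. The sample sizes there are ours with positive terms added and with $\log\frac{n+1}\delta$ in place of $\log\frac2\delta$. Table 1 of \cite{BCCS} also uses $\kappa\le2$ for $n\ge4$.

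The deterministic rows of our table are the conditions derived in \cite[Sections 2.1 and 2.2]{BCCS}.\footnote{For central differences, the two tables of \cite{BCCS} print $\sigma=(6\epsilon_f/M)^{1/3}$, whereas the text derives $(3\epsilon_f/M)^{1/3}$. At the printed radius $h+\eta=2(M\epsilon_f^2/6)^{1/3}$, which gives the row in their Table 1. The smaller threshold in their Table 2 requires the derived radius, since Theorem~\ref{thm:det} is an equality for $Q=I$, $x=0$, $\phi(y)=a^\T y+\frac M6\sum_iy_i^3$ and $\epsilon(\pm\sigma e_i)=\pm\epsilon_f$.}

\section{Final Remarks}\label{sec:final}

All the upper bounds of \cite{BCCS} on the gradient error come from the decomposition \eqref{eq:split}. Interpolation recovers its linear term exactly. A random direction recovers it on average, and one reflection controls the average of the remainder.

As in \cite{BCCS}, we have treated the noise as a fixed function. Lemma~\ref{lem:tail} does not require identical distributions, and the other estimates use only the bound $\epsilon_f$. The proofs therefore also apply when each evaluation has its own bounded noise function, drawn independently of the directions: one first conditions on these functions.

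\end{document}
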